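# Adaptive rank-structured metrics in unconstrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, with condition number at most $\kappa$ in the norm of an unknown matrix $P$. Assume that the off-diagonal blocks of $P$ have rank at most $r$ and that its eigenvalues lie in $[1/K,1]$. This setting covers the algebras diagonalized by a few Householder reflections. After one sine transform, and up to logarithmic factors in $r$, it also covers the circulant and Hartley-type algebras and all positive definite Toeplitz matrices. Given $r,\kappa,K$, we construct a deterministic variable metric method which reaches relative accuracy $\varepsilon$ with $O(\sqrt\kappa\,(\ln(1/\varepsilon)+n\ln^2n\ln K))$ evaluations of $f$ and $\nabla f$. Up to logarithmic factors, it stores $O(nr)$ numbers and needs $O(nr^2)$ exact operations per evaluation. If Hessian-vector products at one point are available and $\kappa$, $r$, $\ln K$ are $n^{o(1)}$, a randomized version needs only $n^{o(1)}$ products and $n^{o(1)}\ln(1/\varepsilon)$ gradients.

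*MSC:* 65K10, 90C53, 65F08

*Keywords:* Unconstrained minimization; Variable metric methods; Matrix algebras; Quasiseparable matrices; Preconditioning

## 1. Introduction

Variable metric methods minimize a function $f:\mathbb R^n\to\mathbb R$ along directions $-B_k^{-1}\nabla f(\mathbf x_k)$, where the symmetric positive definite (pd) matrix $B_k$ collects the curvature observed so far. For large $n$ this matrix has to be compressed.

The $\mathcal L$QN methods of Di Fiore, Fanelli, Lepore and Zellini [8] project it on an algebra $\mathcal L=\operatorname{sd}U$ of matrices diagonalized by a fixed fast transform $U$. A good $U$ is seldom known in advance. For this reason Cipolla, Di Fiore, Tudisco and Zellini [6] let the algorithm choose $U$ at each step, as a product of two Householder matrices, and proved global convergence (see also [7]). Their theorem does not say that the algebras chosen are good ones. One is led to ask: *can a method of low complexity be as fast as if it had been given the best algebra, and the best matrix in it?*

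We answer this question for a class much larger than the one in [6]. Let $\mathcal Q_r$ be the set of pd matrices which are *quasiseparable of order $r$*: for every $k$, the block with rows $k+1,\dots,n$ and columns $1,\dots,k$ has rank at most $r$. We assume that $f$ is differentiable and that, for all $\mathbf x,\mathbf s$,

$$\frac1{2\kappa}\,\mathbf s^TP\mathbf s\le f(\mathbf x+\mathbf s)-f(\mathbf x)-\nabla f(\mathbf x)^T\mathbf s\le\frac12\,\mathbf s^TP\mathbf s, \tag{1}$$

where

$$P\in\mathcal Q_r,\qquad K^{-1}I\preceq P\preceq I,\qquad 1\le r\le n,\quad K\ge4. \tag{2}$$

The bounds $r,\kappa,K$ are given, whereas $P$ is unknown. The condition $P\preceq I$ fixes the scale of $f$, and $K$ will enter only through its logarithm.

If $U$ is a product of $j$ Householder matrices, every matrix in $\operatorname{sd}U$ is diagonal plus rank at most $2j$. So $\mathcal Q_4$ contains the pd matrices of all the two-Householder algebras of [6]. The set $\mathcal Q_r$ also contains the pd matrices of half-bandwidth $r$ and their inverses, and orders add under sums. It is not convex in general. Already $\mathcal Q_1$ contains matrices for which no diagonal plus low rank preconditioner is of any use (Remark 3).

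Set $\ell=\ln(nK)$. Under (1) and (2), and in exact arithmetic, we prove the following.

- A deterministic method storing $O(nr\ell^5)$ numbers reduces $f-\min f$ by a factor $\varepsilon$ with $O(\sqrt\kappa\,(\ln(1/\varepsilon)+n\ln^2n\ln K))$ evaluations (Theorem 2). The first term is the cost of Nesterov's method [18] preconditioned by $P$ itself.
- Suppose that products with the Hessian at one point are available, and let $J\le\lceil\log_2n\rceil$ be a positive integer. With $r\,n^{1/J}(\kappa\ell)^{O(J)}$ products, a randomized method finds, with probability at least $3/4$, a structured metric in which $f$ has condition number $(\kappa\ell)^{O(J)}$ (Theorem 3).
- Both results extend, with further logarithmic factors, to matrices $P$ of small displacement rank. These include the circulant, $\tau$ and Hartley-type algebras, and the method need not know which one is appropriate (Corollary 2).

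The closest earlier results are of three kinds. For dense BFGS, Jin, Jiang and Mokhtari [14] prove a rate $1-c/\kappa$ after an initial phase proportional to $n$. By affine invariance $\kappa$ may be measured in any fixed metric, but $n^2$ numbers are stored.

Kunstner et al. [15] compete with the best diagonal preconditioner up to a factor $O(\sqrt n)$. Gao et al. [11] reach asymptotically the unaccelerated rate of the best member of a convex set. Jambulapati et al. [13] precondition linear systems almost optimally from a cone with known generators.

Finally, rank-structured approximations of a matrix can be computed from its entries [19,21,22] or from products [17], the latter also with nearly optimal Frobenius error [5]. Under (1), however, the off-diagonal blocks of the Hessian need not have decaying singular values, even for $\kappa=2$, and a normwise approximation does not control the small eigenvalues. We know of no earlier method with subquadratic memory which competes with all of $\mathcal Q_r$.

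The main new tool is Theorem 1. It compresses a Cholesky factor so that, in an amortized sense, almost nothing is lost with respect to *every* $P\in\mathcal Q_r$ whose condition number is below a given bound. As in [6], we project on algebras chosen during the run. Here they are block diagonal algebras, and the projection acts on the factor. We combine it with a shrinking of singular values, an idea taken from Liberty's Frequent Directions [16].

Other ingredients are borrowed as well. Our potential extends the one used by Dunagan and Harvey [9] for rank-one corrections of a preconditioner. Extracting a curvature certificate from a failed accelerated run follows Carmon et al. [3]. The continuation in Section 6 is of the kind used in [13].

## 2. Notation and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\|\mathbf x\|_B^2=\mathbf x^TB\mathbf x$. *Triangular* means lower triangular with positive diagonal, and $\operatorname{chol}(B)$ is the triangular Cholesky factor of $B$. Arithmetic is exact, and a singular value decomposition of order $k$ counts as $O(k^3)$ FLOPS.

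Let $\pi_k$ be the Frobenius projection on the algebra of block diagonal matrices with blocks of orders $k$ and $n-k$. It does not increase the spectral norm. On triangular matrices it preserves products and inverses.

We use some standard facts [10]. A pd matrix is in $\mathcal Q_s$ if and only if the corresponding blocks of its Cholesky factor have rank at most $s$. Quasiseparable orders are preserved by inversion and are subadditive under sums and products. Matrices of order $s$ are stored by generators, from which sums, products, inverses of pd or triangular matrices, and Cholesky factors are computed in $O(ns^3)$ FLOPS.

Let $n\ge2$. Halving $\{1,\dots,n\}$ repeatedly gives a binary tree of intervals, called *nodes*. The internal nodes form $h=\lceil\log_2n\rceil$ levels. An internal node $v$ has a left child $v'$ and a right child $v''$, and we set $k_v=\max v'$. For a matrix $X$, let $X_v$ be the principal submatrix on $v$, and let $X[v]$ be the block with rows in $v''$ and columns in $v'$.

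For pd matrices set $d(A,B)=\sum_i|\ln\lambda_i(A^{-1}B)|$. This is a metric, invariant under congruences [2, Section 6.4].

Given an integer $q\ge1$ and a real $\Lambda\ge1$, set

$$\omega(t)=\int_0^t\Big(\frac s{1+s}\Big)^q\frac{ds}s,\qquad\text{so that}\qquad 0\le\omega(t)\le\min\{t^q,\ln(1+t)\}.$$

For a pd matrix $E$ define

$$F(E)=\operatorname{tr}\big(\omega(E/\Lambda)+\omega(E^{-1}/\Lambda)\big),\qquad G(E)=Q_+^q-Q_-^q,$$

where $Q_+=I-(I+E/\Lambda)^{-1}$ and $Q_-=(I+\Lambda E)^{-1}$. Then $F(E)=\operatorname{tr}\varphi(\ln E)$ and $G(E)=\varphi'(\ln E)$ for a convex function $\varphi$, and $\|G(E)\|\le1$.

**Lemma 1.** *Let $E,E'$ be pd.*

1. *Let $Z$ be any real matrix and $E_t=e^{-tZ}Ee^{-tZ^T}$. Then $\frac d{dt}F(E_t)=-2\operatorname{tr}(ZG(E_t))$. In both the trace norm and the Frobenius norm, $\frac d{dt}G(E_t)$ has norm at most $4q$ times that of $Z$.*
2. *$|F(E)-F(E')|\le d(E,E')$.*
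3. *$\|G(E)-G(E')\|_1\le2q\operatorname{rank}(E-E')$.*
4. *If $M$ is triangular, then $F(\pi_k(M)\pi_k(M)^T)\le F(MM^T)$.*

**Proof.** 1. We have $\dot E_t=-ZE_t-E_tZ^T$ and $\frac d{dt}F(E_t)=\operatorname{tr}(E_t^{-1}G(E_t)\dot E_t)$, which gives the formula. If $Q=(I+cE_t)^{-1}$ with $c>0$, then
$$\dot Q=QZ(I-Q)+(I-Q)Z^TQ,$$
whose norm is at most twice that of $Z$. On contractions the map $Q\mapsto Q^q$ has Lipschitz constant $q$ in both norms, and the bound follows.

2. Write $E'=E^{1/2}e^YE^{1/2}$ with $Y$ symmetric, so that $\|Y\|_1=d(E,E')$. The matrix $E'$ has the spectrum of $e^{Y/2}Ee^{Y/2}$. Apply part 1 with $Z=-Y/2$.

3. The difference $(I+cE)^{-1}-(I+cE')^{-1}$ has spectral norm at most one and the same rank as $E-E'$. Use again the Lipschitz bound for $Q^q$.

4. Order the $j$-subsets of indices by the number of their elements exceeding $k$. The $j$-th compound matrix of $M$ is then block triangular, and its block diagonal part is the compound of $\pi_k(M)$. So $\pi_k$ does not increase the product of the $j$ largest singular values, and it preserves this product for $j=n$. The logarithms of the singular values of $\pi_k(M)$ are therefore majorized by those of $M$. Since $\varphi$ is convex, the claim follows. □

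## 3. The updating scheme

The metric is stored as $B=LL^T$ with $L$ triangular. For an internal node $v$ write

$$L_v=\begin{pmatrix}L_{v'}&0\\0&L_{v''}\end{pmatrix}W^v,\qquad W^v=\begin{pmatrix}I&0\\N^v&I\end{pmatrix},\qquad N^v=L_{v''}^{-1}L[v]. \tag{3}$$

The *mass* of $v$ is $\phi_v=\sum_i\operatorname{arsinh}\sigma_i(N^v)$, where the $\sigma_i$ are the singular values. If $L$ is replaced by $LT$ with $T$ triangular, then $N^v$ is replaced by

$$T_{v''}^{-1}\big(N^vT_{v'}+T[v]\big). \tag{4}$$

Let $w_1,\dots,w_j=v$ be the path from the root to $v$, and extend each $W^w$ by the identity to order $n$. Repeated use of (3) gives

$$L=L^0W^{w_j}\cdots W^{w_1},\qquad\text{with }L^0\text{ triangular and }\pi_{k_v}(L^0)=L^0. \tag{5}$$

The scheme depends on integers $r,q\ge1$ and a real $\chi\ge4$ through

$$\rho=8hr\ln\chi,\qquad\gamma=10qh\rho,\qquad m=\lceil88qh^2\rho\rceil. \tag{6}$$

**Definition 1.** A triangular $L$ is *admissible* if $\operatorname{rank}N^v\le m$ and $\phi_v\le\rho$ for all internal nodes $v$. A *correction* is a matrix $Y=\pm\bigoplus_{v\in\mathcal V}\mathbf e_v\mathbf e_v^T$, where $\mathcal V$ is a partition of $\{1,\dots,n\}$ into nodes and $\mathbf e_v$ is the restriction to $v$ of a vector $\mathbf e$.

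In particular $\pm\mathbf e\mathbf e^T$ is a correction. We need two compression steps.

- **Cut.** Mark all the nodes with $\phi_v>\rho$. Then apply $\pi_{k_v}$ to $L$ for every marked $v$.
- **Shrink($j$).** For each node $v$ of level $j$ with $\operatorname{rank}N^v=m+1$, take a thin singular value decomposition $N^v=UDV^T$. Set $\tau_v=\sigma_{m+1}(N^v)$ and $Z[v]=\tau_vUV^T$. Let all the other entries of $Z$ be zero, and replace $L$ by $L(I-Z)$.

**Algorithm 3.1:** Update$(L,Y)$.

```
Data: L admissible, Y a correction
L := L·chol(exp(Y));  Cut;
for j = 1,…,h do
    Shrink(j);  Cut;
return L
```

**Remark 1.** Cut preserves $\det B$ and does not increase $\operatorname{tr}B$, so it satisfies the trace and determinant conditions of [6]. It is triggered by one block of $L$, but it removes all the entries across the position $k_v$. This is what keeps it from increasing the mass of any other node.

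## 4. Analysis of the update

In this section $P\in\mathcal Q_r$ is any matrix with condition number at most $\chi$, and $\Lambda\ge1$ is arbitrary. Algorithm 3.1 uses neither. For a triangular $L$ set

$$\hat P=L^{-1}PL^{-T},\qquad G=G(\hat P),\qquad\Psi(L)=F(\hat P)+\frac1{2h}\sum_v\phi_v\ \ge0.$$

We call a step $L\to L'$ *safe* if

$$\Psi(L')\le\Psi(L)\qquad\text{and}\qquad\ln\|L'^{-1}L\|^2\le16h^2\big(\Psi(L)-\Psi(L')\big). \tag{7}$$

A composition of safe steps is safe.

**Lemma 2.** *If all the masses are at most $2\rho$, then $\|G[v]\|_1\le\gamma$ for every internal node $v$.*

**Proof.** For an internal node $w$, write $W^w=I+N'+N''$, where $N'$ carries the singular values of $N^w$ larger than one and $N''$ carries the others. Then $(W^w)^{-1}=(I-N')e^{-N''}$. A congruence by $I-N'$ changes a matrix by rank at most $2\operatorname{rank}N'$. By parts 1 and 3 of Lemma 1, a congruence of any pd $E$ by $(W^w)^{-1}$ changes $G(E)$, in trace norm, by at most
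$$4q\sum_i\min\{\sigma_i(N^w),1\}\le8q\phi_w.$$

Take $L^0$ from (5) and let $G^0=G\big((L^0)^{-1}\pi_{k_v}(P)(L^0)^{-T}\big)$. This matrix is block diagonal, so $G^0[v]=0$. Since $P-\pi_{k_v}(P)$ has rank at most $2r$, we obtain
$$\|G-G^0\|_1\le4qr+16qh\rho\le2\gamma.$$
Finally, $2\|X[v]\|_1\le\|X\|_1$ for every symmetric $X$. □

**Lemma 3.** *Let $Y$ be a correction and $T=\operatorname{chol}(e^Y)$. The step $L\to LT$ increases the rank of each $N^v$ by at most one, and*

$$\Psi(LT)\le\Psi(L)-\operatorname{tr}(YG)+\tfrac14\|Y\|_1+q\|Y\|_F^2. \tag{8}$$

**Proof.** We have $e^Y\in\mathcal Q_1$, so $\operatorname{rank}T[v]\le1$, and the first claim follows from (4).

The matrix $T^{-1}\hat PT^{-T}$ has the spectrum of $e^{-Y/2}\hat Pe^{-Y/2}$. By Lemma 1 with $Z=Y/2$, the function $F(e^{-tY/2}\hat Pe^{-tY/2})$ has derivative $-\operatorname{tr}(YG)$ at zero and second derivative at most $2q\|Y\|_F^2$. So $F$ increases by at most $-\operatorname{tr}(YG)+q\|Y\|_F^2$.

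For the masses, let $\Sigma=\operatorname{diag}(I,-I)$ on $v=v'\cup v''$. Then $\Sigma W^v\Sigma=(W^v)^{-1}$, and the singular values of $(W^v)^2$ different from one are $\exp(\pm\operatorname{arsinh}\sigma_i(N^v))$. Hence
$$4\phi_v=d(L_vL_v^T,\Sigma L_vL_v^T\Sigma).$$
By the triangle inequality, $\phi_v$ increases by at most $\frac12d(T_vT_v^T,I)$.

If $Y\preceq0$ then $\|T_v\|\le1$ for all nodes, and if $Y\succeq0$ then $\|T_v^{-1}\|\le1$ for all nodes. In both cases the numbers $\ln T_{ii}$ have one sign, and $d(T_vT_v^T,I)=2\sum_{i\in v}|\ln T_{ii}|$. The sum of these distances over one level is at most $|\operatorname{tr}Y|=\|Y\|_1$. So the total mass increases by at most $h\|Y\|_1/2$, and (8) follows. □

**Lemma 4.** *Cut is safe, increases no rank, and leaves all the masses at most $\rho$.*

**Proof.** Consider first one projection $\pi=\pi_{k_v}$. Since $\pi$ preserves triangular products, it replaces $W^w$ by $\pi(W^w)$. This sets $N^v$ to zero. In any other $N^w$ it sets to zero some rows, some columns, or nothing. Thus no singular value of any $N^w$ increases, which proves the last two claims.

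Let $C=\operatorname{chol}(P)$ and $P^0=\pi(C)\pi(C)^T$. Since $\operatorname{rank}(C-\pi(C))\le r$, we have $\operatorname{rank}(P-P^0)\le2r$. Since $\|\pi(C)^{\pm1}\|\le\|C^{\pm1}\|$, the spectrum of $P^0$ lies between the extreme eigenvalues of $P$. Therefore $d(P,P^0)\le2r\ln\chi$. As $\pi(L)^{-1}\pi(C)=\pi(L^{-1}C)$, parts 2 and 4 of Lemma 1 give

$$F\big(\pi(L)^{-1}P\pi(L)^{-T}\big)\le F\big(\pi(L)^{-1}P^0\pi(L)^{-T}\big)+2r\ln\chi\le F(\hat P)+\frac\rho{4h}.$$

Let $\Phi$ be the total mass of the marked nodes at the time of marking. There are at most $\Phi/\rho$ of them, and all their mass disappears. So Cut lowers $\Psi$ by at least $\Phi/(2h)-\Phi/(4h)=\Phi/(4h)$.

The projections commute, and we may apply them from the root downwards. When a marked $v$ is reached, every mass on its path is then at most the initial mass $\phi_v$ of $v$. We have $\|(W^w)^{\pm1}\|\le1+\sigma_1(N^w)\le e^{\phi_w}$, and the same bound holds for $\pi(W^w)^{-1}$. Hence (5) gives $\ln\|\pi(L)^{-1}L\|^2\le4h\phi_v$. The sum over the marked nodes is at most $4h\Phi$, and (7) follows. □

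**Lemma 5.** *Assume that all the masses are at most $\rho$ and all the ranks at most $m+1$. Then Shrink($j$) is safe, makes the ranks of level $j$ at most $m$, and changes no other rank.*

**Proof.** Let $\tau$ be the sum of the $\tau_v$. From $(m+1)\operatorname{arsinh}\tau_v\le\rho$ we get $\tau_v\le1/4$. Since $Z^2=0$, we have $I-tZ=e^{-tZ}$. We follow $L(I-tZ)$ for $0\le t\le1$ by means of (4). Only the shrunk nodes and their ancestors are affected.

At a shrunk node $v$, the $m+1$ nonzero singular values decrease by $t\tau_v$. At most $2\rho$ of them exceed one. So at $t=1$ the rank is at most $m$, and the mass has decreased by at least
$$(m+1-2\rho)\tau_v/\sqrt2\ge m\tau_v/2.$$

At an ancestor $w$, the matrix $N^w$ becomes $(I+tZ_{w''})N^w(I-tZ_{w'})$. Its rank is unchanged, and its singular values are multiplied by at most $\min\{2,\,1+2\sum_{v\subset w}\tau_v\}$. By concavity of arsinh the same bound holds for its mass. Thus all the masses stay at most $2\rho$, and the ancestors gain at most $2h\rho\tau$ in total.

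By Lemmas 1 and 2, the derivative of $F$ along the path is at most $2\gamma\tau$. So the change of $\Psi$ is at most
$$\Big(2\gamma+\rho-\frac m{4h}\Big)\tau\le-\tau.$$
Since $\ln\|I+Z\|^2\le2\tau$, the step is safe. □

**Theorem 1.** *Let $L$ be admissible, $Y$ a correction and $L^+=\mathrm{Update}(L,Y)$. Then $L^+$ is admissible, and it is computed with $O(nhm)$ memory and $O(nh^3m^2)$ FLOPS. For every $P\in\mathcal Q_r$ with condition number at most $\chi$ and every $\Lambda\ge1$, the step $L\operatorname{chol}(e^Y)\to L^+$ is safe, and*

$$\Psi(L^+)\le\Psi(L)-\operatorname{tr}(YG)+\tfrac14\|Y\|_1+q\|Y\|_F^2. \tag{9}$$

**Proof.** Everything except the cost follows from Lemmas 3–5.

Store the diagonal of $L$, and store each $L[v]$ as a product of two factors with inner dimension at most $m+1$. A product of a vector with $L_v$, with its inverse, or with their transposes costs $O(|v|hm)$. So all the $N^v$ and their thin singular value decompositions are found in $O(nh^2m^2)$ FLOPS.

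The factor $T=\operatorname{chol}(e^Y)$ is obtained in $O(n)$ FLOPS, with entries of the form $a_ib_j$ below the diagonal of each block [12]. The formula $(LT)[v]=L[v]T_{v'}+L_{v''}T[v]$ gives the factors of $LT$ in $O(nh^2m^2)$ FLOPS. Shrink replaces $L[v]$ by $L_{v''}(N^v-Z[v])$ and, at the ancestors, $L[w]$ by $L[w](I-Z_{w'})$, within the same bound. Cut only sets rows or columns of the stored factors to zero. There are $O(h)$ such operations. □

Any position $k$ is crossed by at most $h$ of the blocks $L[v]$. Hence $LL^T\in\mathcal Q_{hm}$ whenever $L$ is admissible.

## 5. The convergent algorithm

Assume (1) and (2), and take $q=\Lambda=1$ and $\chi=K$. Each *cycle* of the following algorithm runs Nesterov's method in the current metric. It ends either with a new point or with a correction of the metric.

**Algorithm 5.1:** The adaptive accelerated method.

```
Data: x = x₀, L = I, r, κ, K
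repeat                                              /* one cycle */
    u := x;  z := x;  θ := 1;                       /* B = L Lᵀ  */
    for i = 1,…,⌈36√κ⌉ do
        w := (1−θ)u + θz;   s := −B⁻¹∇f(w)/6;
        if f(w+s) > f(w) − 3‖s‖²_B then
            e := L⁻¹(∇f(w+s) − ∇f(w));  e := e/‖e‖;
            L := Update(L, +e eᵀ/8);  end the cycle;
        u := w + s;   z := z + s/θ;   θ := θ(√(θ²+4) − θ)/2;
    s := u − x;
    if f(x) − f(x+s/2) ≥ ‖s‖²_B/(24κ) then
        x := u;
    else
        e := Lᵀs/‖Lᵀs‖;   L := Update(L, −e eᵀ/8);
```

To measure progress, set $\mu=1/(12\kappa)$ and

$$\delta_B(\mathbf x)=\max_{\mathbf a}\big\{f(\mathbf x)-f(\mathbf a)-\mu\|\mathbf a-\mathbf x\|_B^2\big\}.$$

Replacing $\mathbf a$ by $\mathbf x+(\mathbf a-\mathbf x)/t$ and using convexity, we see that

$$B'\succeq B/t,\quad t\ge1\qquad\Longrightarrow\qquad\delta_{B'}(\mathbf x)\le t\,\delta_B(\mathbf x). \tag{10}$$

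**Lemma 6.** *A cycle which does not call Update multiplies $\delta_B(\mathbf x)$ by at most $1/2$. A cycle which calls Update performs a safe step and lowers $\Psi$ by at least $1/64$.*

**Proof.** Suppose that the inner loop is interrupted, and let $\mathbf y=\nabla f(\mathbf w+\mathbf s)-\nabla f(\mathbf w)$. Since $\nabla f(\mathbf w)^T\mathbf s=-6\|\mathbf s\|_B^2$, convexity gives $\mathbf s^T\mathbf y>3\|\mathbf s\|_B^2$. By (1) the gradient is cocoercive, that is, $\mathbf y^TP^{-1}\mathbf y\le\mathbf s^T\mathbf y$. So
$$\mathbf y^TB^{-1}\mathbf y\ge\frac{(\mathbf s^T\mathbf y)^2}{\|\mathbf s\|_B^2}>3\,\mathbf y^TP^{-1}\mathbf y,$$
which means $\mathbf e^T\hat P^{-1}\mathbf e<1/3$. As $G=2(I+\hat P^{-1})^{-1}-I$, Jensen's inequality gives $\mathbf e^TG\mathbf e\ge1/2$.

Suppose now that the inner loop is completed. We recall the usual estimate [18,20]. Fix $\mathbf a$ and mark updated quantities by $+$. Convexity gives
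$$f(\mathbf w)\le(1-\theta)f(\mathbf u)+\theta f(\mathbf a)+\theta\nabla f(\mathbf w)^T(\mathbf z-\mathbf a).$$
Together with $f(\mathbf u_+)\le f(\mathbf w)-3\|\mathbf s\|_B^2$, this yields
$$\frac{f(\mathbf u_+)-f(\mathbf a)}{\theta^2}+3\|\mathbf z_+-\mathbf a\|_B^2\le\frac{1-\theta}{\theta^2}\big(f(\mathbf u)-f(\mathbf a)\big)+3\|\mathbf z-\mathbf a\|_B^2.$$
These inequalities telescope, because $(1-\theta_+)/\theta_+^2=1/\theta^2$. The value of $\theta$ used at step $i$ is at most $2/(i+1)$. So the final $\mathbf u$ satisfies

$$f(\mathbf u)\le f(\mathbf a)+\frac\mu9\|\mathbf a-\mathbf x\|_B^2\qquad\text{for all }\mathbf a.$$

In particular $f(\mathbf u)\le f(\mathbf x)$. With $\mathbf s=\mathbf u-\mathbf x$ we also get
$$\delta_B(\mathbf u)\le\mu\max_{\mathbf a}\Big\{\tfrac19\|\mathbf a-\mathbf x\|_B^2-\|\mathbf a-\mathbf u\|_B^2\Big\}=\frac\mu8\|\mathbf s\|_B^2.$$

If the last test succeeds, the choice $\mathbf a=\mathbf x+\mathbf s/2$ shows that $\delta_B(\mathbf x)\ge\frac\mu4\|\mathbf s\|_B^2$. This proves the first claim. If the test fails, then (1), applied at the midpoint, gives
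$$\frac1{4\kappa}\|\mathbf s\|_P^2\le f(\mathbf x)+f(\mathbf u)-2f(\mathbf x+\mathbf s/2)<\mu\|\mathbf s\|_B^2,$$
which means $\mathbf e^T\hat P\mathbf e<1/3$. As $G=I-2(I+\hat P)^{-1}$, we obtain $\mathbf e^TG\mathbf e\le-1/2$.

Thus $\operatorname{tr}(YG)\ge1/16$ in both calls of Update. By (8), the multiplication by $T=\operatorname{chol}(e^Y)$ lowers $\Psi$ by at least $\frac1{16}-\frac1{32}-\frac1{64}=\frac1{64}$. It is safe because $\ln\|T^{-1}\|^2\le1/8$. The rest of Update is safe by Theorem 1. □

**Theorem 2.** *Assume (1) and (2), and let $f_*=\min f$. Algorithm 5.1 calls Update at most $64n\ln(4K)$ times. The point $\mathbf x_k$ reached after $k$ cycles satisfies*

$$f(\mathbf x_k)-f_*\le2^{-k+90h^2n\ln(4K)}\big(f(\mathbf x_0)-f_*\big). \tag{11}$$

*Hence $O(\sqrt\kappa\,(\ln(1/\varepsilon)+n\ln^2n\ln K))$ evaluations of $f$ and $\nabla f$ give relative accuracy $\varepsilon\in(0,1)$. The algorithm stores $O(nr\ell^5)$ numbers. It uses $O(nr\ell^5)$ FLOPS per evaluation and $O(nr^2\ell^{11})$ FLOPS per call of Update.*

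**Proof.** For $L=I$ all the masses vanish, so $\Psi(I)\le\Psi_0:=n\ln(4K)$. Since $\Psi\ge0$, Lemma 6 bounds the number of calls by $64\Psi_0$.

By (7) and (10), all the calls together multiply $\delta_B(\mathbf x)$ by at most $e^{16h^2\Psi_0}$. Each other cycle at least halves it. Initially $\delta_I(\mathbf x_0)\le f(\mathbf x_0)-f_*$. So, with $B$ the metric after $k$ cycles,
$$\delta_B(\mathbf x_k)\le2^{-k+64\Psi_0}e^{16h^2\Psi_0}\big(f(\mathbf x_0)-f_*\big).$$

Moreover $\ln\|\hat P^{-1}\|\le F(\hat P)\le\Psi_0$, so that $P\succeq e^{-\Psi_0}B$. Take the minimizer as $\mathbf a$ in $\delta_P$. By (1) and (10),
$$\tfrac56\big(f(\mathbf x_k)-f_*\big)\le\delta_P(\mathbf x_k)\le e^{\Psi_0}\delta_B(\mathbf x_k).$$
This gives (11). The costs follow from Theorem 1, since $m=O(rh^3\ln K)$. □

**Remark 2.** For a given $\varepsilon$, the bound $\kappa$ need not be known. Run the algorithm with the values $1,4,16,\dots$ in place of $\kappa$, each time for the number of cycles prescribed by (11), and keep the best point. The accuracy $\varepsilon$ is reached within a constant multiple of the same cost.

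## 6. Construction of the metric from few Hessian products

Algorithm 5.1 corrects one direction at a time, and this causes the term proportional to $n$ in (11). We now show that a suitable random vector can be split into many useful corrections. The reason is Lemma 2: the matrix $G$ is close, in trace norm, to a block diagonal matrix.

Assume (2), and suppose that we can multiply vectors by a symmetric matrix $A$ with

$$\kappa^{-1}P\preceq A\preceq P. \tag{12}$$

Under (1), the Hessian of $f$ is such a matrix at any point where it exists. In this section

$$q=h,\qquad p=\lceil16q\ln(64qn)\rceil,\qquad\eta=1/(8p).$$

**Definition 2.** A pd matrix $B$ is a *$(\nu,\Lambda_0)$-approximation* of $P$ if $(2K)^{-1}I\preceq B\preceq I$, and $B^{-1}P$ has fewer than $\nu$ eigenvalues above $\Lambda_0$ and fewer than $\nu$ below $1/\Lambda_0$.

**Lemma 7.** *Assume (2) and (12). Let $1\le\nu'\le\nu$, $\Lambda_0\ge1$, $s\ge r$ and $0<\zeta\le1/2$. Suppose that we are given generators of*

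- *a $(\nu,\Lambda_0)$-approximation $B_0\in\mathcal Q_s$ of $P$;*
- *a matrix $\tilde B\in\mathcal Q_{\tilde s}$ with $\tilde\Lambda^{-1}\tilde B\preceq P\preceq\tilde\Lambda\tilde B$, where $\tilde\Lambda$ is known.*

*Then one can compute, with probability at least $1-\zeta$, a $(\nu',32p\kappa\Lambda_0)$-approximation of $P$ of quasiseparable order $s\ell^{O(1)}$. The computation has at most $\mathcal R=(\nu/\nu')s\ell^{O(1)}/\zeta$ rounds. Each round uses $\kappa\tilde\Lambda^2\ell^{O(1)}\ln(\mathcal R/\zeta)$ products with $A$, and $n((s+\tilde s)\ell)^{O(1)}$ further FLOPS per product.*

**Proof.** Let $L_0=\operatorname{chol}(B_0)$. The matrix $L_0^{-1}PL_0^{-T}$ lies in $\mathcal Q_{2s}$ and has spectrum in $[1/K,2K]$. We apply Sections 3 and 4 to this matrix, with $2s$ in place of $r$, $\chi=2K^2$ and $\Lambda=2\Lambda_0$, starting from $L=I$. The bounds on $\omega$ give

$$\Psi(I)\le2n2^{-q}+2\nu\ln(1+2K)=O(\nu\ell). \tag{13}$$

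At the start of a round, set $M=L_0L$, $B=MM^T$ and $\hat A=M^{-1}AM^{-T}$. Then $\hat P=M^{-1}PM^{-T}$ and $\hat P/\kappa\preceq\hat A\preceq\hat P$.

*Two filters.* We have
$$R_+^0:=I-(I+\hat A/\Lambda)^{-1}\preceq Q_+,\qquad R_-^0:=(I+\kappa\Lambda\hat A)^{-1}\preceq Q_-.$$
For $c>0$ we have $(I+c\hat A)^{-1}=M^T(B+cA)^{-1}M$, and
$$B+cA\preceq B+c\tilde\Lambda\tilde B\preceq\kappa\tilde\Lambda^2(B+cA).$$
The middle matrix is quasiseparable. Use it to precondition $\lceil\kappa\tilde\Lambda^2\ln(1/\eta)\rceil$ steps of Richardson's iteration, started at zero. The result is a symmetric linear operator between $(1-\eta)(B+cA)^{-1}$ and $(B+cA)^{-1}$. Thus we can apply symmetric matrices $R_\pm$ with $0\preceq R_\pm\preceq I$ and $\|R_\pm-R_\pm^0\|\le\eta$.

Applying $R_\pm^p$ to a standard Gaussian vector gives a Gaussian vector with covariance $\Gamma_\pm=R_\pm^{2p}\preceq I$. These covariances have two properties.

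First, let $\Lambda_1=\kappa\Lambda/\eta=16p\kappa\Lambda_0$. By Weyl's inequalities, each eigenvalue of $\hat P$ above $\Lambda_1$ gives an eigenvalue of $R_+$ at least $1-2\eta$, hence one of $\Gamma_+$ at least $1/2$. The same argument applies to $R_-$. So

$$\#\{i:\lambda_i(\hat P)>\Lambda_1\}\le2\operatorname{tr}\Gamma_+,\qquad\#\{i:\lambda_i(\hat P)<1/\Lambda_1\}\le2\operatorname{tr}\Gamma_-. \tag{14}$$

Second, $Q_++Q_-\preceq I$ and Bernoulli's inequality give
$$\pm G\succeq I-2q(I-Q_\pm)\succeq I-2q\big((1+\eta)I-R_\pm\big).$$
Splitting the spectrum of $R_\pm$ at $1-1/(32q)$, we find
$$\operatorname{tr}\big(\Gamma_\pm(I-R_\pm)\big)\le\frac{\operatorname{tr}\Gamma_\pm}{32q}+ne^{-p/(16q)}\le\frac{\operatorname{tr}\Gamma_\pm}{32q}+\frac1{64q}.$$
Since $\eta\le1/(32q)$, it follows that

$$\pm\operatorname{tr}(\Gamma_\pm G)\ge\tfrac34\operatorname{tr}\Gamma_\pm\qquad\text{whenever }\operatorname{tr}\Gamma_\pm\ge\tfrac14. \tag{15}$$

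*One round.* For both signs, average the squared entries of $O(\ln(n\mathcal R/\zeta))$ samples and multiply by $3/2$. By the chi-square tail bound, the resulting numbers $c_i^\pm$ all satisfy
$$(\Gamma_\pm)_{ii}\le c_i^\pm\le2(\Gamma_\pm)_{ii},$$
except with probability at most $\zeta/(2\mathcal R)$. We analyze the process up to the first wrong estimate.

Stop if $\sum_ic_i^\pm<\nu'/2$ for both signs. Otherwise choose a sign for which this fails, and write $\Gamma$ and $c_i$ for the corresponding quantities. Then $\operatorname{tr}\Gamma\ge\nu'/4\ge1/4$.

Set $\Theta=16h\gamma$ and $b=1/(24q\Theta)$. Let $\mathcal V$ consist of the maximal nodes $v$ with $\sum_{i\in v}c_i\le\Theta$. It is a partition, since every $c_i\le2$. Draw a new sample $\mathbf z$ with covariance $\Gamma$, and replace $L$ by Update$(L,Y)$, where, with the chosen sign,
$$Y=\pm b\bigoplus_{v\in\mathcal V}\mathbf z_v\mathbf z_v^T.$$

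Each level has at most $2\operatorname{tr}\Gamma/\Theta$ nodes strictly above $\mathcal V$. The matrix $G-\bigoplus_{v\in\mathcal V}G_v$ consists of the blocks $G[w]$ of these nodes and of their transposes. By Lemma 2 its trace norm is at most $4h\gamma\operatorname{tr}\Gamma/\Theta=\frac14\operatorname{tr}\Gamma$. Using $\|\Gamma\|\le1$, (15) and $\mathbb E\|\mathbf z_v\|^4\le3(\operatorname{tr}\Gamma_v)^2$, we obtain, conditionally on all that precedes $\mathbf z$,

$$\mathbb E\operatorname{tr}(YG)\ge\tfrac b2\operatorname{tr}\Gamma,\qquad\mathbb E\|Y\|_1=b\operatorname{tr}\Gamma,\qquad q\,\mathbb E\|Y\|_F^2\le3qb^2\Theta\operatorname{tr}\Gamma=\tfrac b8\operatorname{tr}\Gamma.$$

By (9), the round lowers $\Psi$ by at least $\frac b8\operatorname{tr}\Gamma\ge b\nu'/32$ in conditional expectation. Since $\Psi\ge0$, the expected number of updates before the stop or the first wrong estimate is at most $32\Psi(I)/(b\nu')$. By (13) and (6) this is at most $(\nu/\nu')s\ell^{O(1)}$. Markov's inequality and a union bound show that, with probability at least $1-\zeta$, the process stops within $\mathcal R$ rounds with all the estimates correct.

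*The output.* At the stop, by (14), $B^{-1}P$ has fewer than $\nu'$ eigenvalues on each side of $[1/\Lambda_1,\Lambda_1]$. Moreover $B\in\mathcal Q_{s+hm}$, and $s+hm\le s\ell^{O(1)}$. Return
$$B_1=\big((B+K^{-1}I)^{-1}+I\big)^{-1}.$$
This matrix has the same order as $B$, and its spectrum lies in $[1/(2K),1]$.

Write $X\preceq'X'$ if $X'-X$ has fewer than $\nu'$ negative eigenvalues. For pd matrices this relation is reversed by inversion. From $B\preceq'\Lambda_1P$ and (2) we get
$$B_1\preceq B+K^{-1}I\preceq'(\Lambda_1+1)P.$$
From $B^{-1}\preceq'\Lambda_1P^{-1}$ and (2) we get
$$B_1^{-1}\preceq B^{-1}+I\preceq'(\Lambda_1+1)P^{-1}.$$
As $\Lambda_1+1\le32p\kappa\Lambda_0$, the matrix $B_1$ has the required properties. The costs follow from Theorem 1 and the facts recalled in Section 2. □

The auxiliary matrix $\tilde B$ affects the cost in Lemma 7, but not the bounds on the output. So it can be supplied by continuation.

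**Theorem 3.** *Assume (2) and (12), with $r,\kappa,K$ given, and let $1\le J\le h$ be an integer. A randomized algorithm computes, with probability at least $3/4$, a pd matrix $B$ of quasiseparable order $r\ell^{O(J)}$ such that*

$$\Lambda_*^{-1}B\preceq P\preceq\Lambda_*B,\qquad\Lambda_*=(32p\kappa)^J=(\kappa\ell)^{O(J)}. \tag{16}$$

*It uses $r\,n^{1/J}(\kappa\ell)^{O(J)}$ products with $A$, $n^{1+1/J}r^{O(1)}(\kappa\ell)^{O(J)}$ further FLOPS, and $nr^{O(1)}\ell^{O(J)}$ memory. The implied constants are absolute.*

**Proof.** For $0\le t\le1$, the matrices $A_t=(1-t)A+tI$ and $P_t=(1-t)P+tI$ satisfy (2) and (12). Let $t$ run through
$$1,\ \tfrac12,\ \tfrac14,\ \dots,\ 2^{-\lceil\log_2K\rceil},\ 0.$$
For consecutive values $t,t'$ we have $P_t/2\preceq P_{t'}\preceq P_t$. For $t=1$, the matrix $B=I$ satisfies (16).

Suppose that a matrix satisfying (16) for $P_t$ is known. It can serve as $\tilde B$ for $P_{t'}$, with $\tilde\Lambda=2\Lambda_*$. The identity is a $(2n,1)$-approximation of $P_{t'}$. Starting from it, with $s=r$, apply Lemma 7 with $\nu'=(2n)^{1-j/J}$ for $j=1,\dots,J$. The result is a $(1,\Lambda_*)$-approximation of order $r\ell^{O(J)}$, so it satisfies (16) for $P_{t'}$. Since each value of $t$ starts again from the identity, neither the order nor $\Lambda_*$ grows along the continuation.

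The lemma is used $H=J(\lceil\log_2K\rceil+1)=O(\ell^2)$ times. Take $\zeta=1/(4H)$. Then $\mathcal R\le r\,n^{1/J}\ell^{O(J)}$ and $\ln(\mathcal R/\zeta)=O(\ell^2)$, and the bounds follow. □

**Corollary 1.** *Assume (1) and (2), and suppose that the Hessian of $f$ exists at some point and can be applied to vectors there. If $\kappa$, $r$ and $\ln K$ are $n^{o(1)}$, then relative accuracy $\varepsilon\le1/2$ is reached, with probability at least $3/4$, using $n^{o(1)}$ Hessian products, $n^{o(1)}\ln(1/\varepsilon)$ gradients and $n^{1+o(1)}\ln(1/\varepsilon)$ further FLOPS.*

**Proof.** Take $J=\lceil(\ln n/\ln(\kappa\ell))^{1/2}\rceil$ in Theorem 3. Then $n^{1/J}$ and $(\kappa\ell)^{O(J)}$ are both $n^{o(1)}$. By (1) and (16), each step $\mathbf x\mapsto\mathbf x-(\Lambda_*B)^{-1}\nabla f(\mathbf x)$ multiplies $f-f_*$ by at most $1-1/(\kappa\Lambda_*^2)$. □

## 7. Fast transform algebras

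Let $X$ be the matrix with ones on the first subdiagonal and superdiagonal and zeros elsewhere. Let $S=S^T=S^{-1}$ be the sine transform, so that $SXS=\Delta=\operatorname{diag}(2\cos\frac{j\pi}{n+1})$. The *displacement rank* of $P$ is $\operatorname{rank}(XP-PX)$.

It is at most $4$ for Toeplitz plus Hankel matrices, and so for the circulant, skew-circulant, $\tau$ and Hartley-type algebras [21]. It is preserved by inversion and is subadditive under sums and products. Conjugation by a Householder matrix increases it by at most $4$.

It is known that such matrices become rank structured after a fast transform [1,4]. We need this fact in the following relative form.

**Proposition 1.** *Let $K^{-1}I\preceq P\preceq I$, $K\ge4$, and let $P$ have displacement rank at most $\beta$, with $\beta\ge1$. There is $P'\in\mathcal Q_r$, with $r=O(\beta\ell^3)$, such that $\frac12SPS\preceq P'\preceq SPS$.*

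**Proof.** We use [1, Theorem 2.1]. If $D_1,D_2$ are normal, $\operatorname{rank}(D_1M-MD_2)\le\beta$, and $g$ is rational with numerator and denominator of degree at most $k$, then
$$\sigma_{1+\beta k}(M)\le\|M\|\,\frac{\max_i|g(\lambda_i(D_1))|}{\min_i|g(\lambda_i(D_2))|}.$$

Apply this to $M=(SPS)[v]$, $D_1=\Delta_{v''}$ and $D_2=\Delta_{v'}$. After a shift and a change of sign, the two spectra lie in $[a,4]$ and $[-4,-a]$, with $a=(n+1)^{-2}$. Take
$$g(x)=\prod_{0\le i\le\log_2(4/a)}\Big(\frac{x-2^ia}{x+2^ia}\Big)^j.$$
On $[a,4]$ all the fractions have modulus at most one, and one of them has modulus at most $1/3$. Also $g(-x)=1/g(x)$. So the quotient above is at most $9^{-j}$, with $k=O(hj)$.

With $j=O(\ell)$, each block $(SPS)[v]$ is therefore within $1/(3hK)$ of a matrix of rank $O(\beta h\ell)$. Make these replacements symmetrically. Each level contributes at most $1/(3hK)$ to the spectral norm of the error. So the new matrix lies between $\frac23SPS$ and $\frac43SPS$, and its quasiseparable order is $O(\beta h^2\ell)$. Multiply it by $3/4$. □

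**Corollary 2.** *Let $f$ satisfy (1) with $P$ as in Proposition 1. Then $\frac12f(S\mathbf x)$ satisfies (1) and (2) with $2\kappa$, $2K$ and $r=O(\beta\ell^3)$. Theorems 2 and 3 apply to it, with $O(n\log n)$ additional FLOPS per evaluation or Hessian product.*

**Proof.** Use the matrix $P'$ of Proposition 1. □

In particular, run Algorithm 5.1 once with the sine transform and once without it, and keep the better point. With $n\ell^{O(1)}$ memory and FLOPS per evaluation, the bound of Theorem 2 then holds whenever (1) is satisfied by some $P$, with spectrum in $[1/K,1]$, in any two-Householder, circulant, $\tau$ or Hartley-type algebra. In this sense the choice of the algebra can be left to the algorithm.

**Remark 3.** Let $n$ be even, and let $P\in\mathcal Q_1$ be block diagonal with equal $2\times2$ blocks, each having eigenvalue $1$ on $(1,1)^T$ and $1/K$ on $(1,-1)^T$. Let $D+R$ be pd, with $D$ diagonal and $\operatorname{rank}R<n/4$. There is $\mathbf a\ne0$ such that both vectors $\mathbf a\otimes(1,\pm1)^T$ lie in the kernel of $R$. The quadratic form of $D+R$ takes the same value on them, whereas the values for $P$ have ratio $K$. So $(D+R)^{-1}P$ has condition number at least $K$. Thus the results above cannot be obtained with a metric of diagonal plus low rank type, and in particular not with a bounded number of Householder matrices.

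**Remark 4.** The algorithms do not impose the secant equation, and the class $\mathcal Q_r$ refers to a given ordering of the variables. The constants and logarithmic powers in (6) are large, and no claim is made on rounding errors or practical performance. Theorem 2 has the accelerated dependence on $\kappa$, with an initial cost nearly linear in $n$. Theorem 3 lowers that cost at the price of a worse dependence on $\kappa$. We do not know whether, under (12), a number of products polynomial in $\kappa$, $r$ and $\ell$ suffices to construct a metric with condition number polynomial in $\kappa$ and $\ell$.
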